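# Identification of Interventional Distributions in Designed Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete algorithms decide whether the effect of an action is identifiable given a specified set of variables. We ask whether a set of measurements can be used *in any way* to predict the outcome of the action. The analyst may condition on any event, randomized or not, and may design it after seeing the observational distribution. The measurements may themselves respond to the action. A designed event can make an effect identifiable when no conditioning set does. We prove that such an event always exists if and only if the diagram has no *hedgerow*, and give a polynomial-time algorithm that returns one or the other. Given a hedgerow, all events fail at once, in almost every model whose unmeasured and hidden variables have enough values. We also determine when a calibrated forecaster must abstain, find the largest pre-treatment subpopulation with an identifiable effect, and show how to improve sequential plans.

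## 1 Introduction

Suppose we have a causal diagram $G$ and the distribution $P$ of its observed variables. We intend to perform an action $do(\mathbf x)$, take measurements $\mathbf R$, and predict an outcome $Y$. The **IDC** algorithm of [Shpitser & Pearl, 2006b] decides whether $P_{\mathbf x}(y|\mathbf z)$ is identifiable for a given $\mathbf Z\subseteq\mathbf R$. As its authors point out, conditioning can create identifiability as well as destroy it. This paper determines how much identifiability conditioning can create.

| Graph | Arcs | Treatments | Measurements |
|---|---|---|---|
| (a) | $X\to Y$, $\;X\leftrightarrow C\leftrightarrow Y$, $\;C\to M\to Y$ | $X$ | $C,M$ |
| (b) | those of (a), $\;X'\to Z\to Y$, $\;X'\leftrightarrow Z$ | $X,X'$ | $C,M,Z$ |
| (c) | those of (b), $\;C\to Z$ | $X,X'$ | $C,M,Z$ |

Figure 1: Three causal diagrams.

Trying every subset of $\mathbf R$ does not answer the question. In Fig. 1 (a), none of $P_x(y)$, $P_x(y|c)$, $P_x(y|m)$, $P_x(y|c,m)$ is identifiable. Now put $\lambda(m)=\min_c P(m|c)$, and before treatment enroll each patient with probability $\lambda(m)/P(m|c)$. Then

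$$P_x(y\mid\text{enrolled})=\frac{\sum_m\lambda(m)\sum_c P(c|x)P(y|x,c,m)}{\sum_m\lambda(m)}.$$

So the effect is identifiable in this subpopulation, although it is identifiable in none of the strata that make it up.

We give a necessary and sufficient graphical condition for some such event to exist. The obstruction is a collection of hedges which feed one another and may be individually harmless. The results divide all prediction problems into three classes, distinguishable in polynomial time.

1. A conditioning set works, and a forecast can be issued for every unit.
2. A designed event works, but it has to depend on $P$, and the forecaster has to abstain on some units.
3. Nothing works, whatever features, treatment plan or selection rule we use.

The negative statements are the main difficulty. A standard completeness proof fixes a query and then builds two models which disagree on it. Here the query is chosen after $P$, from a continuum, so a single $P$ must defeat every choice.

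## 2 Motivation: Forecasts and Sequential Decisions

A clinical risk score compresses a patient's record into a message, and attaches an outcome distribution to each message. It may be learned from data, and it may decline to score some patients. We would like to certify from observational records that the score will be calibrated once a treatment is imposed. For this, the outcome distribution given each message must be identifiable. A message is an event in the measurements, and is rarely of the form $\mathbf Z=\mathbf z$.

A sequential plan [Pearl & Robins, 1995] chooses each treatment $X_i$ with a probability $g_i$ that depends on earlier treatments and measurements. Its outcome distribution is $\sum_{\mathbf x,\mathbf r}(\prod_i g_i)P_{\mathbf x}(\mathbf r,y)$. Rules for enrolling or dropping patients multiply $\prod_i g_i$ by a further weight. To ask whether the result of *any* such trial can be predicted is thus to ask about all nonnegative weights at once. We will also see that one suitable weight allows a plan to be improved, even when its value is not identifiable.

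## 3 Notation and Definitions

Let $G$ be an acyclic graph on $\mathbf V$ with directed and bidirected arcs. A nonempty set $W$ is *connected* if the bidirected arcs inside $W$ connect it. The maximal connected subsets of a set are its *C-components*. A *sink* of $W$ is a member with no child in $W$, and $Pa(W)$ is the set of parents of members of $W$. We write $\sum_A$ for a sum over the values of $A$.

Each observed variable has finitely many values, and at least two. A *model* has independent finite hidden variables, one for each bidirected arc. It also has a probability table for each $A\in\mathbf V$ given its observed and hidden parents. The model is *regular* if these tables are positive. We consider only models with $P(\mathbf v)>0$.

The *factors* of a model are

$$Q[W]=P_{\mathbf v\setminus w}(w)=\sum_{\mathbf u}P(\mathbf u)\prod_{A\in W}P(a\mid pa(A),\mathbf u).$$

They are positive, since $Q[W]\ge Q[\mathbf V]=P$. They have three standard properties [Tian & Pearl, 2003].

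- **(F1)** $Q[\emptyset]=1$, and $Q[W]$ depends only on $W\cup Pa(W)$.
- **(F2)** $Q[W]$ is the product of $Q[S]$ over the C-components $S$ of $W$.
- **(F3)** If $A$ is a sink of $W$, then $\sum_AQ[W]=Q[W\setminus A]$.

We call any family of real functions with these properties a *system*. The graph of a system may also have *input* vertices, which occur as parents but never as members of $W$.

Fix disjoint treatments $\mathbf X$, measurements $\mathbf R$ and outcome $Y$ in $\mathbf V$, and put $\mathbf N=\mathbf R\cup\{Y\}$. The remaining variables of $\mathbf V$ are *unmeasured*: they appear in $P$, but are not available when the prediction is made.

**Definition 1 (context)** *A context is a function $s(\mathbf x,\mathbf r)\ge0$ which is not identically zero. Its outcome distribution is*

$$P[y|s]=\frac{\sum_{\mathbf x,\mathbf r}s(\mathbf x,\mathbf r)P_{\mathbf x}(\mathbf r,y)}{\sum_{\mathbf x,\mathbf r}s(\mathbf x,\mathbf r)P_{\mathbf x}(\mathbf r)}.$$

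*The context is identifiable at $P$ if $P[y|s]$ is the same in all models of $G$ with distribution $P$.*

The indicator of values $(\mathbf x,\mathbf z)$ gives $P_{\mathbf x}(y|\mathbf z)$. The events and trials of Section 2 are also contexts. A *forecaster* for $do(\mathbf x)$ is a finite list of contexts $s_i$, supported on that value $\mathbf x$, with $\sum_i s_i\le1$. It issues message $i$ with probability $s_i(\mathbf x,\mathbf r)$, and abstains with the remaining probability. It is *calibrated* if every $s_i$ is identifiable.

**Definition 2 (generic)** *A property holds generically if, for any state spaces of $\mathbf X\cup\mathbf N$, there is an $n_0$ with the following property. Whenever all unmeasured and hidden variables have at least $n_0$ values, the property holds for Lebesgue-almost every choice of the tables and hidden distributions.*

We assume that $Y$ is a single vertex without children. This loses no generality. Given an arbitrary outcome set $\mathbf Y$, add a vertex $Y$ with parents $\mathbf Y$, no bidirected arcs, and a positive invertible table $K(y|\mathbf y)$. The models with distribution $P\cdot K$ are exactly the original models with distribution $P$, extended by $K$. The same contexts are therefore identifiable in both problems. Generic statements transfer by Fubini's theorem, with $\mathbf Y$ counted as unmeasured.

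## 4 Closed Sets and Hedges

We first recall which factors are identifiable, and then restate this in terms of the measurements.

**Definition 3 (closure)** *The closure $\langle S\rangle$ of a connected set $S$ is the largest connected $F\supseteq S$ whose sinks all lie in $S$. A set is closed if each of its C-components equals its own closure.*

A union of such sets $F$ is again one, so the closure exists. It is computed in polynomial time by starting from all vertices, and alternately restricting to the ancestors of $S$ and to the C-component containing $S$.

**Lemma 1** *If $S\subseteq S'$ are connected, then $\langle S\rangle\subseteq\langle S'\rangle$. The full vertex set is closed. Deleting a C-component or a sink from a closed set leaves a closed set.*

*Proof:* The set $\langle S\rangle\cup S'$ is connected and has its sinks in $S'$, which gives the first claim. Of the others, only the deletion of a sink $A$ from a closed set $W$ needs proof. Let $D$ be a C-component of $W\setminus A$. By the first claim $\langle D\rangle\subseteq W$. Also $A\notin\langle D\rangle$, since $A$ would be a sink outside $D$. So $\langle D\rangle$ is a connected subset of $W\setminus A$, and equals $D$. □

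**Theorem 1** ([Tian & Pearl, 2003], [Huang & Valtorta, 2006]) *If a connected set $S$ is closed in the subgraph induced by $E\subseteq\mathbf V$, then $Q[S]$ is obtained from $Q[E]$ by a sequence of sums, products and quotients. The sequence can be found from the graph in polynomial time.*

For $T\subseteq\mathbf N$, let $T^+$ consist of $T$ and the unmeasured vertices that reach $T$ by a directed path through unmeasured vertices. Let $\hat G$ be the latent projection onto $\mathbf N$, with inputs $\mathbf X$. It has an arc $A\to B$ if $A\in Pa(\{B\}^+)$. It has an arc $A\leftrightarrow B$ if $\{A\}^+$ and $\{B\}^+$ intersect or are joined by a bidirected arc. Two facts follow directly.

- **(P1)** If $T$ is connected in $\hat G$, then any two vertices of $T^+$ are linked inside $T^+$ by bidirected arcs and arcs with an unmeasured tail.
- **(P2)** If $T_1,T_2$ are distinct C-components of a set in $\hat G$, then $T_1^+$ and $T_2^+$ are disjoint, and no bidirected arc joins them.

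For a system $Q$ on $G$, let $\hat Q[T]$ be the sum of $Q[T^+]$ over the unmeasured variables in $T^+$. In a model, $\hat Q[T]=P_{\mathbf x,\mathbf n\setminus t}(t)$. In particular, $\hat Q[\mathbf N]=P_{\mathbf x}(\mathbf r,y)$.

**Lemma 2** *$\hat Q$ is a system on $\hat G$.*

*Proof:* Every unmeasured parent of $T^+$ lies in $T^+$. This gives (F1), and together with (P2) it gives (F2). A sink $A$ of $T$ in $\hat G$ is a sink of $T^+$ in $G$, so it can be summed out. The other vertices of $T^+\setminus(T\setminus A)^+$ are unmeasured and have no child in $(T\setminus A)^+$. Summing them out in reverse topological order gives (F3). □

**Definition 4 (hedged set)** *A connected set $S\subseteq\mathbf V\setminus\mathbf X$ of $G$ is hedged if $\langle S\rangle$ meets $\mathbf X$. A connected set $T$ of $\hat G$ is hedged if some C-component of $T^+$ is hedged in $G$.*

The name reflects that $\langle S\rangle$ and $S$ then carry a hedge, in the sense of [Shpitser & Pearl, 2006a], which passes through a treatment. By Lemma 1, in either graph, a connected superset of a hedged set is hedged, provided it avoids $\mathbf X$.

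**Lemma 3** *If $T$ is connected and closed in $\hat G$, and is not hedged, then $\hat Q[T]$ is identifiable from $P$.*

*Proof:* Let $D$ be a C-component of $T^+$, and let $F$ be its closure in $G$. By Theorem 1 it suffices to show $F=D$. We know that $F$ avoids $\mathbf X$. Put $T'=T\cup(F\cap\mathbf N)$.

Each vertex of $F$ has a directed path to $T$ inside $F\cup T^+$. The first vertex of $\mathbf N$ on this path lies in $T'$. Hence $F\subseteq T'^+$. Since $F$ is connected and meets $T^+$, (P2) shows that $T'$ is connected in $\hat G$. A vertex of $T'\setminus T$ lies in $F\setminus D$, so it has a child in $F$, and is not a sink of $T'$. As $T$ is closed, $T'=T$. Thus $F\subseteq T^+$, and $F=D$. □

## 5 Identifiability of Contexts

In this section and the next, graphical terms refer to $\hat G$.

**Definition 5 (hedgerow)** *A hedgerow is a set $W\subseteq\mathbf N$ whose only sink is $Y$, and all of whose C-components are hedged.*

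The algorithm in Fig. 2 searches for a context. It ignores measurements that do not lead to $Y$, and cancels identifiable mechanisms by selection. Each operation may enable the other.

> function **CONTEXT**$(Y,\mathbf X,\mathbf R,P,G)$
>
> INPUT: an outcome, treatments, measurements, a positive distribution, and its diagram.
>
> OUTPUT: a weight $a(\mathbf x,\mathbf r)>0$, a set $\mathbf Z\subseteq\mathbf R$ and a forecast $q(y|\mathbf x,\mathbf z)$, or **FAIL**$(W)$.
>
> Start with $W=\mathbf N$, $F=\emptyset$, $a=1$.
>
> 1. While $W$ has a sink other than $Y$, delete that sink from $W$.
> 2. Let $T_0$ be the C-component of $W$ containing $Y$. If $T_0$ is not hedged, return $a$, $\;\mathbf Z=(W\cup F)\setminus Y$, and $q=\hat Q[T_0]/\sum_Y\hat Q[T_0]$.
> 3. If every C-component of $W$ is hedged, throw **FAIL**$(W)$.
> 4. Choose a C-component $T$ of $W$ that is not hedged. Replace $a$ by $a/\hat Q[T]$, move $T$ from $W$ to $F$, and go to line 1.

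Figure 2: An algorithm that returns identifiable contexts or a hedgerow.

Every repetition shrinks $W$, so the expressions are produced in polynomial time.

**Theorem 2 (soundness)** *If **CONTEXT** returns, then $a$ and $q$ are functions of $P$, and every model satisfies*

$$\sum_{\mathbf R\setminus\mathbf Z}a(\mathbf x,\mathbf r)P_{\mathbf x}(\mathbf r,y)=q(y|\mathbf x,\mathbf z)\,\hat Q[W\setminus Y].\tag{1}$$

*Hence, for all $\mathbf x,\mathbf z$, the product of $a$ with the indicator of $(\mathbf x,\mathbf z)$ is an identifiable context, with outcome distribution $q(y|\mathbf x,\mathbf z)$.*

*Proof:* By Lemma 1, $W$ stays closed. By Lemma 3, the factors used on lines 2 and 4 are identifiable. Those on line 4 do not involve $y$, since $Y$ has no children. We claim that throughout the run

$$Pa(W)\subseteq W\cup F\cup\mathbf X,\qquad\sum_{\mathbf N\setminus(W\cup F)}a\,\hat Q[\mathbf N]=\hat Q[W].$$

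Both statements hold at the start. Line 1 preserves them by (F3). On line 4, $\hat Q[T]$ involves no summation variable, so we can divide by it and apply (F2). On return, (F2) and (F3) give $\hat Q[W]=q\,\hat Q[W\setminus Y]$. □

After rescaling, $a$ is an acceptance probability under which every unit has a chance of being accepted.

Consider Fig. 1 (b). The C-components $\{C,Y\}$ and $\{Z\}$ are hedged, while $\{M\}$ is not. Line 4 sets $a=1/P(m|c)$. Then $C$ becomes a sink and is deleted. The set $\{Y\}$ is not hedged, so the algorithm returns $q=\sum_cP(c|x)P(y|x,c,m,z)$. The unidentifiable factor of $Z$ cancels from the ratio.

In Fig. 1 (c), the arc $C\to Z$ prevents the deletion of $C$, and $\{C,Z,Y\}$ is a hedgerow. Removing either $X\leftrightarrow C$ or $X'\leftrightarrow Z$ makes the algorithm succeed, so both hedges are needed. Moreover, $P_{x,m,z}(y)$ is still identifiable in this graph. An identifiable effect of a larger action therefore does not guarantee an identifiable context.

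For the converse, we need to vary the unidentifiable parts of a model independently of one another. For a connected set $S$, let $\Lambda_S$ be the space of functions of $S\cup Pa(S)$ that sum to zero over each sink of $S$. A *local factor* at $A$ is a function of $A$ and its parents that sums to zero over $A$. A product of local factors, one at each vertex of $S$, belongs to $\Lambda_S$.

**Definition 6 (shift)** *A shift $\delta$ assigns an element $\delta_S\in\Lambda_S$ to each connected set $S$. It acts on a system by*

$$Q^\delta[W]=\sum_{\mathcal S}Q\Big[W\setminus\bigcup\mathcal S\Big]\prod_{S\in\mathcal S}\delta_S,\tag{2}$$

*where $\mathcal S$ ranges over all families, possibly empty, of pairwise disjoint connected subsets of $W$.*

The result is again a system (Lemma 5 in the Appendix). These definitions apply to both $G$ and $\hat G$.

**Theorem 3 (freedom of hedged sets)**

*(a) Generically, a model has the following property. For every sufficiently small shift $\epsilon$ on $\hat G$ supported on hedged sets, some regular model has the same distribution $P$ and has projected system $\hat Q^\epsilon$. If there are no unmeasured variables, every regular model has this property.*

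*(b) Fix the state spaces of $\mathbf X\cup\mathbf N$. A polynomial in the entries of a system on $\hat G$, which does not vanish on all systems, is generically nonzero at $\hat Q$.*

*Proof:* See Appendix. □

**Theorem 4 (completeness)** *Suppose there is a hedgerow. Then generically no context is identifiable. More precisely, take a model with the property in Theorem 3 (a), and a nonconstant function $u(y)$. There are $\gamma>0$ and finitely many regular models with distribution $P$ such that, for every context $s$, two of them differ on $\sum_yu(y)P[y|s]$ by at least $\gamma$.*

*Proof:* Let the hedgerow $W$ have C-components $T_0,\dots,T_k$, with $Y\in T_0$. For each $A\in W\setminus Y$, choose a child $ch(A)\in W$, and a nowhere-zero function $\rho_A$ of $A$ with sum zero. Let $\rho_Y$ be $u$ minus its arithmetic mean. Define

$$\beta_j=\prod_{B\in T_j}\frac{\rho_B}{\prod_{A:\,ch(A)=B}\rho_A}.$$

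This is a product of local factors, so $\beta_j\in\Lambda_{T_j}$. Each $\rho_A$ with $A\ne Y$ occurs once in a numerator and once in a denominator. Therefore $\prod_j\beta_j=\rho_Y$.

Let $\epsilon(t)$ be the shift equal to $t_j\beta_j$ on $T_j$, and zero elsewhere. For a context $s$, put

$$m(t)=\sum_{\mathbf x,\mathbf r,y}s\,u\,\hat Q^{\epsilon(t)}[\mathbf N],\qquad n(t)=\sum_{\mathbf x,\mathbf r}s\,\hat Q^{\epsilon(t)}[\mathbf R].$$

Both are affine in each $t_j$. The polynomial $n$ does not involve $t_0$, because $T_0\not\subseteq\mathbf R$. By (2), the coefficient of $t_0\cdots t_k$ in $m$ is

$$\Big(\sum_y\rho_Y(y)^2\Big)\sum_{\mathbf x,\mathbf r}s\,\hat Q[\mathbf N\setminus W]>0.\tag{3}$$

So $m-pn$ is a nonzero polynomial for every constant $p$.

All the $T_j$ are hedged. For small $\eta>0$, Theorem 3 (a) therefore gives a regular model with distribution $P$ for each $t\in\{0,\eta\}^{k+1}$. These models do not depend on $s$, and in them $\sum_yu(y)P[y|s]=m(t)/n(t)$. If all these ratios had a common value $p$, then $m-pn$ would vanish at every corner of the cube. Being affine in each variable, it would vanish identically, which is a contradiction.

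The difference between the largest and smallest ratio is thus positive for every $s$. It is continuous on the compact simplex of contexts with $\sum s=1$, so it has a positive minimum $\gamma$. □

**Corollary 1 (hedgerow criterion)** *The following are equivalent.*

1. *There is no hedgerow.*
2. ***CONTEXT** succeeds.*
3. *For all finite state spaces and every positive $P$ induced by a model of $G$, some context is identifiable at $P$.*

*Proof:* A set thrown on line 3 is a hedgerow, so 1 implies 2. Theorem 2 shows that 2 implies 3, and Theorem 4 shows that 3 implies 1. □

The condition on state spaces cannot be dropped from the almost-everywhere statement. Take $X\leftrightarrow C\leftrightarrow H$, $X\to H\to Y$ and $C\to Y$, with $\mathbf R=\{C\}$. Then $\{C,Y\}$ is a hedgerow. Let $H$ and $Y$ be binary, and suppose that

$$d(c)=P(Y{=}1|H{=}1,c)-P(Y{=}1|H{=}0,c)>0\quad\text{for all }c.$$

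Then

$$\sum_c\frac{P_x(c,Y{=}1)}{d(c)}=\sum_c\frac{P(c)P(Y{=}1|H{=}0,c)}{d(c)}+P(H{=}1|x).$$

So the weight $1/d(c)$ gives an identifiable context on an open set of models. By Theorem 4, such coincidences have measure zero once $H$ and the hidden variables have enough values.

It remains to separate the first two classes of Section 1.

**Theorem 5 (abstention)** *Let $W$ consist of $Y$ and its ancestors in $\mathbf N$, and let $T_0$ be the C-component of $W$ containing $Y$.*

*(a) If $T_0$ is not hedged, then conditioning on $W\setminus Y$ gives a calibrated forecaster that never abstains.*

*(b) If $T_0$ is hedged, then each context fixed in advance of $P$ is generically unidentifiable. Moreover, generically there is a $\gamma>0$ such that every calibrated forecaster, however it depends on $P$, abstains with probability at least $\gamma$.*

*Proof:* In case (a), **CONTEXT** returns on its first pass, with $a=1$.

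For (b), fix a context $s$ and a nonconstant $u$. The only sink of $W$ is $Y$, so we can define $\beta_0,\dots,\beta_k$ as in Theorem 4. For a system $K$ on $\hat G$, put

$$\Delta(K)=\sum_{\mathbf x,\mathbf r,y}s\,u\,\beta_0\,K[\mathbf N\setminus T_0].$$

Take the projected system of any regular model, and shift it by $t_j\beta_j$ on $T_j$ for $j\ge1$. The coefficient of $t_1\cdots t_k$ in the resulting value of $\Delta$ is (3). Thus $\Delta$ does not vanish on all systems, and by Theorem 3 (b), generically $\Delta(\hat Q)\neq0$.

Now shift $\hat Q$ by $t\beta_0$ on the hedged set $T_0$ alone, with $t\ne0$ small. Theorem 3 (a) gives a second model with the same $P$. It has the same $P_{\mathbf x}(\mathbf r)$, while the numerator of $\sum_yu(y)P[y|s]$ changes by $t\Delta(\hat Q)$. This proves the first claim.

Apply this construction with $s$ the indicator of $\mathbf x$. The two models agree on $P$ and $P_{\mathbf x}(\mathbf r)$, and differ on some $P_{\mathbf x}(y)$ by an amount $\gamma_{\mathbf x}>0$. For any forecaster,

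$$P_{\mathbf x}(y)=\sum_iP[y|s_i]\sum_{\mathbf r}s_i(\mathbf x,\mathbf r)P_{\mathbf x}(\mathbf r)+P_{\mathbf x}(y,\text{abstain}).$$

If the forecaster is calibrated, the first term is the same in both models. The probability of abstaining is also the same in both, so it is at least $\gamma_{\mathbf x}$. Take the minimum over $\mathbf x$. □

## 6 Subpopulations and Plans

Suppose that no connected subset of $\mathbf R$ is hedged. This holds when no measurement descends from a treatment, because the closure of a set consists of its ancestors. In this case we can describe all identifiable weights, including those of mixed sign.

Let $\mathcal T$ be the family of closed connected sets containing $Y$, and write $(c,K)=\sum_{\mathbf x,\mathbf r}cK$.

**Lemma 4** *If no connected subset of $\mathbf R$ is hedged, then for every real function $w(\mathbf x,\mathbf r)$,*

$$(w,\hat Q[\mathbf N])=\sum_{T\in\mathcal T}(c_T,\hat Q[T]).$$

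*Here $c_T$ is a function of $(T\cup Pa(T))\setminus Y$ that sums to zero over every sink of $T$ other than $Y$. It is linear in $w$, with coefficients computed from $P$.*

*Proof:* We expand $(c,\hat Q[W])$ for every closed $W\ni Y$ and every $c(\mathbf x,\mathbf r)$, by induction on $|W|$. If $W$ is not connected, absorb into $c$ the factors of the C-components not containing $Y$. They are identifiable by Lemma 3, and induction applies.

If $W$ is connected, first average $c$ over the variables outside $W\cup Pa(W)$. Then center it successively over the sinks $A\neq Y$. This writes it as $c_W+\sum_Ac^A$, where $c_W$ has the required form and $c^A$ does not depend on $A$. By (F3), $(c^A,\hat Q[W])$ equals $(c^A,\hat Q[W\setminus A])$ divided by the number of values of $A$. Induction applies to these terms by Lemma 1. □

**Theorem 6** *Suppose no connected subset of $\mathbf R$ is hedged. Take a model with the property in Theorem 3 (a), and a nonconstant $u$. For every real $w$, the quantity $\sum_{\mathbf x,\mathbf r,y}w\,u\,P_{\mathbf x}(\mathbf r,y)$ is identifiable at $P$ if and only if $c_T=0$ for every hedged $T\in\mathcal T$.*

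*Proof:* Sufficiency follows from Lemmas 3 and 4. Conversely, let $T$ be maximal among the hedged sets with $c_T\ne0$. Shift by $t\,c_T\rho_Y\in\Lambda_T$, with $t\ne0$ small. This preserves $P$, and hence all the coefficients. It changes $\hat Q[T']$ only if $T'\supseteq T$. Such a $T'\in\mathcal T$ is hedged, so $c_{T'}=0$ unless $T'=T$. The quantity therefore changes by $t\,(c_T,c_T)\sum_y\rho_Y^2\neq0$. □

For pre-treatment measurements, the largest subpopulation with identifiable outcome distributions is thus found by a linear program. We maximize $\sum_{\mathbf r}s(\mathbf r)P(\mathbf r)$ subject to $0\le s\le1$ and, for each action, the equations of Theorem 6. In Fig. 1 (a) these equations say that $s(c,m)P(m|c)$ does not depend on $c$. The enrollment rule of Section 1 is therefore optimal in every regular model.

Under the hypotheses of Theorem 6, a hedgerow must be connected. It then lies in $\langle\{Y\}\rangle$, and so in every member of $\mathcal T$. All members are then hedged, and an identifiable weighted sum must be zero. Negative weights do not help, and the difference in value between two plans is identifiable only if it is zero.

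Our next application allows arbitrary hedged sets among the measurements.

**Corollary 2 (plan improvement)** *Suppose there is no hedgerow. Let $g$ be a plan with all $g_i>0$, whose last treatment $X_K$ has no measured descendants and may depend on all measurements and earlier treatments. If $\mu(\mathbf x,\mathbf z)=\sum_yu(y)q(y|\mathbf x,\mathbf z)$ depends on $x_K$, we can compute from $P$ a plan whose expected utility exceeds that of $g$ in every model with distribution $P$.*

*Proof:* Let $d$ be $\mu$ minus its arithmetic mean over $x_K$. Neither $a$ nor $\hat Q[W\setminus Y]$ depends on $x_K$. Hence $g_K+\eta\,a\,d/\prod_{i<K}g_i$ is a valid decision rule for small $\eta>0$. By (1), it changes the expected utility by

$$\eta\sum_{\mathbf x,\mathbf z}d\,\mu\,\hat Q[W\setminus Y]=\eta\sum_{\mathbf x,\mathbf z}d^2\,\hat Q[W\setminus Y]>0.\qquad\square$$

## 7 Connections to Existing Algorithms

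The algorithms of [Tian, 2004] and [Shpitser & Pearl, 2006b] take a conditioning set as input. [Kivva, Etesami, & Kiyavash, 2023] prove completeness under positivity, and allow experimental data. Our results extend to that setting.

**Theorem 7** *Suppose the data are factors $Q[E_1],\dots,Q[E_m]$ in place of $P$. Call a connected $S\subseteq\mathbf V\setminus\mathbf X$ hedged if, for every $E_i\supseteq S$, its closure in the subgraph on $E_i$ meets $\mathbf X$. Then Theorems 2–6 and their corollaries hold for these data.*

*Proof:* The definition of a hedged set of $G$ is used in three places. First, connected supersets of hedged sets remain hedged, by Lemma 1 in each subgraph. Second, in Lemma 3 we take $F$ to be a closure of $D$, in some $E_i$, that avoids $\mathbf X$. The argument is unchanged.

Third, in Lemma 8 below we take $\mathcal C$ to be the connected sets that are closed in some $E_i$. This family is hereditary and contains the C-components of every $E_i$. Its members that avoid $\mathbf X$ have no hedged subsets. That proof uses nothing else. □

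The closest search procedure is graph surgery [Subbaswamy, Schulam, & Saria, 2019], which looks for a stable predictor by trying every conditioning set. Its completeness is relative to that family of predictors. Invariant representation learning [Arjovsky et al., 2019] searches over general features instead. For prediction after an action, Theorem 5 shows that general features generically give no calibrated forecaster where conditioning sets give none, unless abstention is allowed.

[Crump et al., 2009] and [Li, Morgan, & Zaslavsky, 2018] change the target population to improve overlap, assuming no hidden confounding. [Imbens & Angrist, 1994] identify an effect in a latent subpopulation, using monotonicity. In [Abouei et al., 2024] the subpopulation is given, and the data come only from it. Identifiability at a fixed $P$ is studied by [Chen & Darwiche, 2024].

Several of our tools have antecedents. The division on line 4 is the fixing operation of [Richardson et al., 2023], which underlies the dormant independences of [Shpitser & Pearl, 2008]. Implementing such a division by resampling appears in [Thams et al., 2023]. Shifts are related to the connected-set parameters of [Drton & Richardson, 2008]. Lemma 7 combines the parity construction of [Shpitser & Pearl, 2006a] with the perturbation approach of [Evans, 2018]. What is new is that these operations suffice whenever any context is guaranteed to exist, and the description of the obstruction.

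## 8 Conclusions

We have characterized the diagrams in which some use of the measurements always yields an identifiable prediction of the outcome of an action. Selection designed from the data is strictly more powerful than conditioning on variables, and hedgerows mark its limit.

The results concern finite state spaces and positive distributions. We have not classified the additional contexts that arise when unmeasured variables have few values, nor studied estimation from finite samples.

## Appendix

We prove Theorem 3 through four lemmas.

**Lemma 5** *If $Q$ is a system, then so is $Q^\delta$, and $(Q^\delta)^\eta=Q^{\delta+\eta}$.*

*Proof:* (F1) is clear. Each connected subset of $W$ lies in one C-component, so (2) factors over the C-components, which is (F2). Let $A$ be a sink of $W$. In each term of (2), only the factor whose set contains $A$ depends on $A$. If that factor is some $\delta_S$, the term sums to zero over $A$. The remaining terms sum to $Q^\delta[W\setminus A]$, which is (F3). The last claim follows by expanding $\prod_S(\delta_S+\eta_S)$. □

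Call a family $\mathcal C$ of connected sets *hereditary* if, for every $S\in\mathcal C$ and every sink $A$ of $S$, the C-components of $S\setminus A$ belong to $\mathcal C$.

**Lemma 6** *Let $Q,Q'$ be systems, and let $\mathcal C$ be hereditary. There is a unique shift $\delta$ supported on $\mathcal C$ with $Q^\delta[S]=Q'[S]$ for all $S\in\mathcal C$. It is polynomial in the entries of $Q$ and $Q'$. If the two systems agree on all subsets of $S$, then $\delta_S=0$.*

*Proof:* Define $\delta_S$ by induction on $|S|$. If $\delta'$ is the part defined on smaller sets, then (2) forces

$$\delta_S=Q'[S]-Q^{\delta'}[S].$$

The sum of this function over a sink $A$ is $Q'[S\setminus A]-Q^{\delta'}[S\setminus A]$. That difference vanishes by (F2), heredity and induction. So $\delta_S\in\Lambda_S$. The other claims follow from the same recursion. □

Taking $\mathcal C$ to be all connected sets shows that $\delta\mapsto Q^\delta$ is a bijection from shifts to systems, polynomial in both directions.

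**Lemma 7** *If $Q$ is the system of a regular model, then so is $Q^\delta$ for every sufficiently small $\delta$.*

*Proof:* The space $\Lambda_S$ has a basis of products $\prod_{A\in S\cup Pa(S)}g_A$, where $g_A$ depends only on $A$, and sums to zero if $A$ is a sink of $S$. Each such product is a product of local factors. To see this, take nowhere-zero functions $\rho_A$ with sum zero, and distribute the terms as follows.

- If $A$ is a sink of $S$, put $g_A$ at $A$.
- If $A$ is another member of $S$, put $\rho_A$ at $A$, and $g_A/\rho_A$ at one child of $A$ in $S$.
- If $A\notin S$, put $g_A$ at one child of $A$ in $S$.

Thus $\delta=\sum_it_i\prod_{A\in S_i}f_{i,A}$, for a fixed list of connected sets $S_i$ and local factors $f_{i,A}$, with small coefficients $t_i$.

For each $i$, choose a bidirected spanning tree of $S_i$. Append a new independent fair sign to the hidden variable of each tree arc. Let $\xi_{i,A}$ be the product of the signs on the arcs of this tree at $A$. For $I\subseteq S_i$, the expectation of $\prod_{A\in I}\xi_{i,A}$ is one if $I=\emptyset$ or $I=S_i$. Otherwise it is zero, because some tree arc has exactly one end in $I$.

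Choose numbers $e_{i,A}$ with $\prod_{A\in S_i}e_{i,A}=t_i$ and $|e_{i,A}|=|t_i|^{1/|S_i|}$. Replace the table of $A$ by

$$P(a\mid pa(A),\mathbf u)+\sum_{i:\,A\in S_i}e_{i,A}\,\xi_{i,A}\,f_{i,A}.$$

For small $t$, this is a positive probability table. Multiply the tables over $W$, and average over the hidden variables. A term survives only if each index $i$ is chosen at all vertices of $S_i$ or at none. The surviving terms are exactly those of (2). □

**Lemma 8** *Let $Q$ be the system of a regular model, and let $\delta$ be a sufficiently small shift supported on hedged sets of $G$. Then some regular model has the same $P$, and has factors $Q^\delta[W]$ for all $W\subseteq\mathbf V\setminus\mathbf X$.*

*Proof:* Let $\mathcal C$ be the closed connected sets of $G$. This family is hereditary by Lemma 1. By Lemmas 5 and 6, there is a shift $\eta$ supported on $\mathcal C$ with $Q^{\delta+\eta}[S]=Q[S]$ for all $S\in\mathcal C$. It is polynomial in $\delta$ and vanishes at $\delta=0$. So Lemma 7 realizes $Q^{\delta+\eta}$ by a regular model. The C-components of $\mathbf V$ belong to $\mathcal C$, so this model has distribution $P$.

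If $S\in\mathcal C$ avoids $\mathbf X$, then by Lemma 1 no subset of $S$ is hedged. Hence $Q^\delta$ and $Q$ agree on the subsets of $S$, and $\eta_S=0$. Therefore $\eta$ does not affect the factors of subsets of $\mathbf V\setminus\mathbf X$. □

*Proof of Theorem 3:* If there are no unmeasured variables, part (a) is Lemma 8. In general we must show that enough freedom survives the projection.

*Reduction to one example.* For a model $M$ with system $Q$, let $\Phi_M(\delta)$ be the unique shift $\epsilon$ on $\hat G$ such that the projection of $Q^\delta$ is $\hat Q^\epsilon$. By Lemmas 2, 5 and 6, it is well defined, and polynomial in $\delta$ and the parameters of $M$. Also $\Phi_M(0)=0$.

Restrict $\Phi_M$ to shifts supported on hedged sets of $G$. If $T$ is connected and not hedged in $\hat G$, then $T^+$ contains no hedged set. The two projected systems then agree on all subsets of $T$, so $\epsilon_T=0$. Thus $\Phi_M$ takes values in the space of shifts supported on hedged sets of $\hat G$.

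If its differential at zero maps onto that space, the implicit function theorem and Lemma 8 give the property in (a) for a regular $M$. The maximal minors of this differential are polynomials in the parameters of $M$. A polynomial that is nonzero somewhere on a product of simplices is nonzero almost everywhere on it. So for (a) it suffices to find one model with a surjective differential. For (b) it likewise suffices to find models whose projected systems fill a nonempty open set of systems.

*Construction.* Choose a basis $\beta_1,\dots,\beta_L$ of the shifts on $\hat G$, in which each $\beta_\ell\in\Lambda_{T_\ell}$ is a product of one-variable functions as in Lemma 7. The number $L$ depends only on $\hat G$ and the state spaces of $\mathbf X\cup\mathbf N$. Put $n_0=2^{L|\mathbf V|}$.

Give each unmeasured variable $H$ a positive distribution $\pi_H$ that carries independent fair signs $\sigma_{\ell,H,B}(h)$, one for each $\ell$ and each child $B$ of $H$. This is possible when $H$ has at least $n_0$ values: divide its values into $n_0$ nonempty classes of equal probability. Give every other variable $A$ any positive distribution $\pi_A$. Let $Q_0[W]=\prod_{A\in W}\pi_A$, which is the system of a regular model.

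For each $\ell$, build local factors $f_{\ell,B}$ in $G$, for $B\in T_\ell^+$, in two steps.

1. Distribute the terms of $\beta_\ell$ by the rule in Lemma 7. Sinks of $T_\ell$ are taken in $\hat G$, and children are taken in $G$, inside $T_\ell^+$. Every variable of $\beta_\ell$ other than a sink has such a child.
2. For each unmeasured $H\in T_\ell^+$, put $\pi_H$ at $H$. For each child $B\in T_\ell^+$ of $H$, put $\sigma_{\ell,H,B}$ at both $H$ and $B$.

Each such $H$ has a child in $T_\ell^+$, so its factor sums to zero over $H$. For each C-component $D$ of $T_\ell^+$, let $\alpha_{\ell,D}=\prod_{B\in D}f_{\ell,B}\in\Lambda_D$. Put

$$\delta(t)=\sum_{\ell,D}t_{\ell,D}\,\alpha_{\ell,D},\qquad\tau_\ell=\prod_Dt_{\ell,D}.$$

*Projection.* Expand $Q_0^{\delta(t)}[T^+]$ by (2). A term chooses pairs $(\ell,D)$ whose sets $D\subseteq T^+$ are disjoint. It contains exactly one factor $\pi_H$ for each unmeasured $H\in T^+$. Summing over the unmeasured variables therefore averages over the signs.

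The term vanishes if, for some $\ell$, its chosen sets cover exactly one end of an arc $H\to B$ in $T_\ell^+$ with $H$ unmeasured. By (P1), a surviving term must choose all the C-components of $T_\ell^+$ or none, for each $\ell$. In such a term the signs cancel. The projected factor of $T$ is thus

$$\sum_J\hat Q_0\Big[T\setminus\bigcup_{\ell\in J}T_\ell\Big]\prod_{\ell\in J}\tau_\ell\beta_\ell,$$

where $J$ ranges over the sets of indices with $T_\ell\subseteq T$ and with the $T_\ell^+$ pairwise disjoint. To first order in $\tau$, this agrees with (2) for the shift $\sum_\ell\tau_\ell\beta_\ell$. By Lemma 6, the projected system is $\hat Q_0^{\epsilon}$, where

$$\epsilon=\sum_\ell\tau_\ell\beta_\ell+O(|\tau|^2).\tag{4}$$

*Rank.* For each $\ell$, select one C-component $D_\ell$ of $T_\ell^+$, choosing a hedged one if $T_\ell$ is hedged. Write $t_\ell=t_{\ell,D_\ell}$, and fix all other coefficients at a small $\theta>0$. Then $\tau_\ell=\theta^{k_\ell}t_\ell$ for some $k_\ell\ge0$.

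For small $t_1,\dots,t_L$, apply the construction of Lemma 7 to the products $\alpha_{\ell,D}$. It realizes $Q_0^{\delta(t)}$ by a regular model $M(t)$. There are at most $L|\mathbf V|$ products, so $n_0$ values suffice for each hidden variable. Any further values can be given probability zero.

By (4), the map $(t_1,\dots,t_L)\mapsto\epsilon$ has an invertible differential at zero. The projected systems of the models $M(t)$ therefore fill an open set, which proves (b).

Finally, $M(0)$ has projected system $\hat Q_0$. By Lemma 5, the system of $M(t)$ is that of $M(0)$ shifted by $\sum_\ell t_\ell\alpha_{\ell,D_\ell}$. For each hedged $T_\ell$, the shift $\alpha_{\ell,D_\ell}$ is supported on a hedged set of $G$. By (4), the differential of $\Phi_{M(0)}$ sends it to $\theta^{k_\ell}\beta_\ell$. These images span the shifts supported on hedged sets of $\hat G$, which proves (a). □
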